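\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\N}{\mathbb{N}_0}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}

\title{Infinite sums of geometric terms for random walks with transitions in all coordinate directions, in five or more dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study random walks in the orthant $\N^d$ that have bounded jumps and are homogeneous, with boundary layers of finite width. Chen, Boucherie and Goseling showed that a nearest-neighbour walk in the quarter-plane whose invariant measure is an infinite sum of geometric terms never moves north, northeast or east in the interior. We prove that this restriction disappears in high dimension. For every $d\ge5$ we construct walks that move both ways along every coordinate and whose invariant measure is, at every state, an absolutely convergent infinite sum of geometric terms with parameters in $(0,1)^d$. The parameters can accumulate on a set of any Hausdorff dimension in $[0,1]$. More generally, the mixing measure can consist of an atom and finitely many analytic copies of any self-similar measure on the line. In sufficiently high dimension all transitions can be taken to nearest neighbours, the boundary layers being wider than one. The need for a negative weight, in contrast, persists in every dimension: for a locally connected walk, an invariant measure that is a non-negative mixture of geometric terms is a single product form.
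\end{abstract}

\section{Introduction}\label{sec:intro}

A queueing model whose invariant measure is a geometric product form can be evaluated in closed form, but few models have this property. Sums of geometric terms keep most of the convenience and cover more models. It is therefore natural to ask which random walks they can reach.

We consider homogeneous random walks in the orthant $\N^d$ with an invariant measure
\begin{equation}\label{eq:sum}
 m(n)=\sum_{z\in\Gamma}\alpha(z)\,z_1^{n_1}\cdots z_d^{n_d},\qquad \Gamma\subset(0,1)^d,\quad |\Gamma|=\infty,
\end{equation}
and, more generally, with an integral in place of the sum. For nearest-neighbour walks in the quarter-plane, Chen, Boucherie and Goseling~\cite{CBG} obtained four necessary conditions for~\eqref{eq:sum}. Every term solves the interior balance equation, the terms form finitely many infinite pairwise-coupled sets, there are no interior transitions to the north, northeast or east, and some coefficient is negative. The third condition is the only one that restricts the model, and it is severe. It confines the interior steps to a half-plane, and so excludes every network in which a customer can arrive from outside without another one leaving. The extension of this theory to higher dimensions and longer jumps is proposed in the companion paper~\cite{CBGfinite}.

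We show that the half-space restriction does not extend to high dimensions, whereas the negative coefficient does. Our walks have bounded jumps, and their transition probabilities may depend on the distance to a face within a layer of finite width. The results are the following.
\begin{enumerate}
\item For every $d\ge5$ there are walks with an invariant measure of the form~\eqref{eq:sum} whose interior steps are $\pm e_1,\dots,\pm e_d$ and $\pm(e_4-e_5)$. These are the steps of a Jackson network with arrivals and departures at every node. The series converges absolutely and is valid on the boundary as well (Theorem~\ref{thm:main}).
\item These examples are universal for self-similar measures. For every self-similar measure $\nu$ on the line, the mixing measure can be an atom plus finitely many analytic copies of $\nu$. In particular, $\Gamma$ can accumulate on a Cantor set inside the open cube, and the mixture can have a singular continuous part (Theorem~\ref{thm:main} and Section~\ref{sec:example}).
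\item For each $\nu$ and all sufficiently large $d$, the same holds for a walk that moves only to nearest neighbours, also on the boundary, and has all steps $\pm e_i$ in the interior (Theorem~\ref{thm:main}).
\item In every dimension, if a locally connected walk has a non-negative mixture of geometric terms as its invariant measure, then the mixture has just one term (Theorem~\ref{thm:positive}).
\end{enumerate}
Our class of boundary behaviours is larger than that of~\cite{CBG}, where the layers have width one. This alone does not account for the examples. We verify in Theorem~\ref{thm:plane} that for $d=2$ the half-plane restriction holds throughout the larger class.

Known infinite sums come from the compensation approach of Adan, Wessels and Zijm~\cite{AWZ}, a standard instance being the $2\times2$ switch~\cite{BvH}. Van Houtum~\cite{vH} extended the approach to a class of walks in any dimension, under the condition that $s_i+s_j\le0$ for every interior step $s$ and all $i\ne j$. Recent versions for harmonic functions~\cite{HRT} and for reflected Brownian motion, surveyed in~\cite{Fra}, likewise work with steps in a half-plane or with a degenerate covariance matrix. In these constructions the terms escape to infinity, in logarithmic coordinates, along the surface defined by the interior balance equation. When the steps do not lie in a half-space that surface is compact. Finite sums are known to occur in this case~\cite{AD,CBGfinite,DM}, and are used for error bounds in~\cite{CBGbounds}. We know of no earlier example of~\eqref{eq:sum} on a compact surface.

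Our starting point is an observation of~\cite{CBG}: an infinite pairwise-coupled set converges to a point at which two branches of the balance curve cross, and in the plane such a point can only be the origin. On a hypersurface of higher dimension two curves can cross at a smooth point. We run a compensation procedure between crossing curves in three coordinates. This gives a solution of a linear recurrence with coefficients of both signs. Two further coordinates carry a sum of three geometric terms that changes sign, and this sign change allows us to turn the recurrence into the balance equations of a Markov chain.

Section~\ref{sec:model} fixes the model. Section~\ref{sec:blocks} develops the two ingredients of the construction, and Section~\ref{sec:main} contains the main results. Explicit examples follow in Section~\ref{sec:example}. Section~\ref{sec:conclusion} lists the cases that remain open.

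\section{Model}\label{sec:model}

The state space is $S=\N^d$. We write $e_i$ for the unit vectors, $|n|=n_1+\dots+n_d$, $z^n=z_1^{n_1}\cdots z_d^{n_d}$ and $U=(0,1)^d$. The vector with entries $\min(n_i,L)$ is denoted by $n\wedge L$.

\begin{definition}[Homogeneous matrix]
A real matrix $W$ indexed by $S$ is homogeneous if there is an integer $L\geq 1$ such that $W(n,n+s)=0$ for $\|s\|_\infty>L$, and $W(n,n+s)$ depends on $n$ only through $n\wedge L$.
\end{definition}

A homogeneous matrix takes finitely many values. Homogeneity is preserved, with a larger $L$, by sums, products, transposition, tensor products and changes of finitely many entries.

A \emph{random walk} is a Markov chain on $S$ with a homogeneous transition matrix $P$. The states with all coordinates at least $L$ form the interior. There we write $P(n,n+s)=p_s$, and we call $s\ne0$ an \emph{interior step} if $p_s>0$. The walk is \emph{nearest-neighbour} if all its jumps, from every state, satisfy $\|s\|_\infty\le1$. The walks of~\cite{CBG} have $d=2$ and $L=1$.

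\begin{definition}[Induced measure]
Let $\mu$ be a signed Borel measure on $U$ with $\int\prod_i(1-z_i)^{-1}\,|\mu|(dz)<\infty$. The measure $m$ is induced by $\mu$ if
\[
 m(n)=\int_U z^n\,\mu(dz)\qquad\text{for all }n\in S.
\]
We call $\mu$ the mixing measure.
\end{definition}

For atomic $\mu$ this is the representation used in~\cite{CBG}, with $\Gamma$ the set of atoms. The terms are real and non-degenerate, the sum converges absolutely, and a single formula covers the whole state space. The interior balance equation is encoded by
\[
 Q(z)=\sum_s p_sz^{-s}-1 .
\]

\medskip
\noindent\emph{Assumptions:}
\begin{enumerate}
\item Random walks are irreducible and positive recurrent.
\item Invariant measures are positive and finite.
\end{enumerate}
An irreducible chain with a positive finite invariant measure is positive recurrent. This is how the first assumption will be checked in our constructions.

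It is convenient to construct walks from rates. A \emph{signed generator} is a homogeneous matrix with zero row sums. It is a \emph{generator} if its off-diagonal entries are non-negative. When we specify one by its rates, jumps that would leave the state space are suppressed. Measures are row vectors. If $G$ is a generator and $mG=0$, then for small $\tau>0$ the matrix $I+\tau G$ is an aperiodic homogeneous transition matrix with the same jumps, and it leaves $m$ invariant.

Finally, we introduce the measures that will be realized.

\begin{definition}[Self-similar measure]\label{def:ss}
A non-zero finite signed measure $\nu$ with compact support in $\R$ is self-similar if
\begin{equation}\label{eq:ss}
 \nu=w_0\delta_{u_0}+\sum_{k=1}^K w_k\,\nu\circ\varphi_k^{-1},
\end{equation}
where $K\ge1$, the maps $\varphi_k(u)=q_ku+b_k$ are distinct with $|q_k|<1$, the weights $w_1,\dots,w_K$ are non-zero reals, and $w_0,u_0\in\R$.

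A copy of $\nu$ is the image of $h\nu$ under a real-analytic embedding into $U$ of a compact interval that contains the support of $\nu$, where $h$ is continuous and nowhere zero. The image of the interval is the arc of the copy.
\end{definition}

With $w_0=0$ and probability weights, these are the measures of Hutchinson~\cite{Hut}. With $w_0\ne0$ and $\sum_{k\ge1}|w_k|<1$, iteration of~\eqref{eq:ss} gives an atomic measure.

\section{Stable arrays and a measure with three terms}\label{sec:blocks}

\subsection{Stable arrays}

\begin{definition}[Stable array]
A function $F:\N^3\to\R$ is stable if there is a homogeneous matrix $W$ with $\sup_x\sum_{x'}|W(x,x')|<1$ such that $F=WF$ outside a finite set.
\end{definition}

Fix a self-similar measure $\nu$ and a number $q\in(\frac12,1)$ with $q>\max_k|q_k|$. Put $r=\varepsilon^2/5$, where $\varepsilon>0$ is so small that
\begin{equation}\label{eq:eps}
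 3\varepsilon+\frac{1+3r}{2}<1,\qquad q(1+r)<1-r,\qquad \max_k|q_k|(1+r)+3\varepsilon<q(1-r).
\end{equation}
A large symmetric interval contains $u_0$ and the support of $\nu$, and is mapped into itself by every $\varphi_k$. After an affine change of variable we may assume that this interval is $[\varepsilon,2\varepsilon]$. Then $|b_k|\le3\varepsilon$. Define
\[
 v_0(u)=\frac uq,\qquad v_k(u)=\frac{\varphi_k(u)}q\quad(k\ge1),\qquad t_k(u)=3\varepsilon-\frac{u+v_k(u)}4\quad(k\ge0).
\]
All these functions map $[\varepsilon,2\varepsilon]$ into $[\varepsilon,4\varepsilon]$.

We use the Chebyshev polynomials that belong to a birth and death chain, as in~\cite{KM}. Let $C_{-1}=0$, $C_0=1$ and $C_{i+1}(u)=uC_i(u)-rC_{i-1}(u)$. For $u\ge\varepsilon$ we have $u^2>4r$ and
\begin{equation}\label{eq:cheb}
 C_i(u)=\frac{z_+(u)^{i+1}-z_-(u)^{i+1}}{z_+(u)-z_-(u)},\qquad z_\pm(u)=\frac{u\pm\sqrt{u^2-4r}}2,
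\end{equation}
with $0<z_-(u)<\sqrt r<z_+(u)<u$. With $c_0=1$ and $c_k=-w_k$ for $k\geq1$, set
\begin{equation}\label{eq:F}
 F(i,j,l)=\sum_{k=0}^Kc_k\int C_i(u)\,C_j(v_k(u))\,C_l(t_k(u))\,\nu(du).
\end{equation}
By~\eqref{eq:cheb}, $F(x)=O((4\varepsilon)^{|x|})$, and $4\varepsilon<\frac23$ by~\eqref{eq:eps}.

For $h=1,2,3$ let $(T_hF)(x)=F(x+e_h)+rF(x-e_h)$, where arrays are zero outside $\N^3$. These operators commute and have norm $1+r$ on bounded arrays. Applying $T_1$, $T_2$ or $T_3$ to~\eqref{eq:F} multiplies the $k$th integrand by $u$, $v_k(u)$ or $t_k(u)$, respectively. In particular,
\begin{equation}\label{eq:eigen}
 \big(\tfrac14T_1+\tfrac14T_2+T_3\big)F=3\varepsilon F .
\end{equation}

\begin{lemma}\label{lem:stable}
The array $F$ is stable.
\end{lemma}

\begin{proof}
By the weight of a linear combination of values of $F$ we mean the sum of the absolute values of its coefficients. We cover all but finitely many states by four regions. In each region we write $F(i,j,l)$ as a combination of weight less than one.

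\emph{Region 1: $l\ge1$.} By~\eqref{eq:eigen},
\[
 F(i,j,l)=\big((3\varepsilon-\tfrac14T_1-\tfrac14T_2)F\big)(i,j,l-1)-rF(i,j,l-2).
\]
The weight is at most $3\varepsilon+(1+3r)/2<1$.

\emph{Region 2: $l=0$, $i=0$, $j\ge1$.} Integrating $C_j(u/q)$ against~\eqref{eq:ss} gives $F(0,j,0)=w_0C_j(u_0/q)$. Hence
\[
 F(0,j,0)=(u_0/q)F(0,j-1,0)-rF(0,j-2,0),
\]
with weight at most $4\varepsilon+r<1$.

\emph{Region 3: $l=0$, $i\ge1$, $j\ge j_0$.} Let $D=((T_1-qT_2)F)(\cdot,\cdot,0)$. The operator $T_1-qT_2$ removes the term $k=0$ from~\eqref{eq:F}, so
\[
 \prod_{k=1}^K\big(T_2-v_k(T_1)\big)D=0 .
\]
Let $E$ be the shift $j\mapsto j+1$, acting on bounded functions on $\N\times\Z$. Away from $j=0$ we have $T_2=E+rE^{-1}$. By~\eqref{eq:eps}, $\|v_k(T_1)\|<1-r$. Therefore
\[
 E+rE^{-1}-v_k(T_1)=E\big(I+rE^{-2}-E^{-1}v_k(T_1)\big)
\]
is invertible by a Neumann series. Let $\Pi$ be the product of these $K$ operators. Given $\delta>0$, truncation of the series yields a polynomial $\Pi'$ in $T_1,E,E^{-1}$ with $\|I-\Pi'\Pi\|\le\delta$. Since $\Pi$ and $\Pi'$ have bounded range, there is a $j_0\ge1$ such that $D=(I-\Pi'\Pi)D$ at all $(i,j)$ with $j\ge j_0$. We insert this into
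\[
 F(i,j,0)=D(i-1,j)+q(T_2F)(i-1,j,0)-rF(i-2,j,0).
\]
The resulting weight is at most $\delta(1+q)(1+r)+q(1+r)+r$, which is less than one for small $\delta$. This fixes $j_0$.

\emph{Region 4: $l=0$, $j<j_0$, $i\ge i_0$.} Introduce the polynomials $\Phi_j=\sum_kc_kC_j(v_k)$ and $\Psi_N=\sum_kc_kv_k^N$. Both sides of
\begin{equation}\label{eq:edge}
 \big(\Psi_N(T_1)F\big)(i,j,0)=\big(\Phi_j(T_1)T_2^NF\big)(i,0,0)
\end{equation}
are equal to $\int C_i\Phi_j\Psi_N\,d\nu$. Now let $E$ be the shift in $i$, acting on bounded functions on $\Z$, and put $T=E+rE^{-1}$. Then $\|T^{-1}\|\le(1-r)^{-1}$, $\|v_k(T)\|\le1$ for $k\ge1$, and
\[
 \Psi_N(T)=(T/q)^N\Big(I-(qT^{-1})^N\sum_{k=1}^Kw_kv_k(T)^N\Big).
\]
For large $N$ this operator has an inverse of norm at most $2(q/(1-r))^N$, and the inverse is a norm limit of Laurent polynomials in $E$. For any Laurent polynomial $\Psi'$ in $E$, equation~\eqref{eq:edge} gives, at all large $i$,
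\[
 F(\cdot,j,0)=\big(I-\Psi'\Psi_N(T)\big)F(\cdot,j,0)+\Psi'\,\Phi_j(T)\,(T_2^NF)(\cdot,0,0).
\]
As $\Psi'$ tends to $\Psi_N(T)^{-1}$, the weight of the first term tends to zero. The weight of the second has upper limit at most
\[
 2\|\Phi_j(T)\|\Big(\frac{q(1+r)}{1-r}\Big)^N,
\]
which is less than one for large $N$. Only finitely many $j$ are involved, so one threshold $i_0$ serves for all of them.

The four formulas have bounded range. For a suitable $L$, both their coefficients and the choice of region depend on $x=(i,j,l)$ only through $x\wedge L$. They thus define a homogeneous matrix $W$, with zero rows at the remaining states. Its absolute row sums take finitely many values, all less than one.
\end{proof}

\subsection{A measure with three terms}

On $\N^2$ define $g_0(y)=2^{-|y|}$ and
\begin{equation}\label{eq:g1}
 g_1(y)=8^{-y_1}32^{-y_2}+32^{-y_1}8^{-y_2}-\tfrac{43}{11}\,32^{-|y|}.
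\end{equation}
The three terms of $g_1$ are pairwise-coupled, like those in~\cite{AD,CBGfinite,DM}. The difference is that $g_1$ changes sign, since $g_1(0,0)=-\frac{21}{11}$ and $g_1(1,0)=\frac3{88}$. Put
\[
 Y=\{0,1\}^2,\qquad \mathcal C=\{(\lambda_0,\lambda_1)\in\R^2:\lambda_1>\max(\lambda_0,31\lambda_0)\}.
\]
The next lemma says that, outside $Y$ and up to a time change, $g_0$ and $g_1$ are eigenvectors of one generator, with eigenvalues that can be prescribed in $\mathcal C$.

\begin{lemma}\label{lem:three}
For every finite set $\Lambda\subset\mathcal C$ there are a positive function $\beta$ on $\N^2$, depending only on $y\wedge2$, and generators $G_\lambda$, $\lambda\in\Lambda$, such that
\[
 (g_kG_\lambda)(y)=\lambda_k\,\beta(y)\,g_k(y)\qquad\text{for }k=0,1\text{ and }y\notin Y.
\]
Each $G_\lambda$ gives a positive rate to all jumps $\pm e_1,\pm e_2$ within $\N^2$. Its interior steps are $\pm e_1$, $\pm e_2$ and $\pm(e_1-e_2)$.
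\end{lemma}

\begin{proof}
Translation invariant rates $\gamma_s$ multiply the measure $z^y$ by $\sum_s\gamma_s(z^{-s}-1)$. Consider the following two choices.
\begin{itemize}
\item Rate $256$ for $-e_1,-e_2$ and rate $1$ for $e_1,e_2$. The multiplier is $-254$ for $g_0$ and $-434$ for each of the three terms of $g_1$.
\item Rate $32$ for $\pm(e_1-e_2)$ and rate $3$ for $e_1,e_2$. The multiplier is $6$ for $g_0$ and $186$ for each of the three terms of $g_1$.
\end{itemize}
Every $\lambda\in\mathcal C$ is a combination of $(-254,-434)$ and $(6,186)$ with positive coefficients. The corresponding generator $G^{\rm int}$ satisfies $g_kG^{\rm int}=\lambda_kg_k$ for $y_1,y_2\ge1$. It remains to repair the axes.

Horizontal jumps $-1,+1,+2$ with rates $\gamma_{-1},\gamma_1,\gamma_2$ multiply $\rho^{y_1}$ by
\[
 \psi(\rho)=\gamma_{-1}(\rho-1)+\gamma_1(\rho^{-1}-1)+\gamma_2(\rho^{-2}-1).
\]
The linear map from the rates to $(\psi(\frac12),\psi(\frac18),\psi(\frac1{32}))$ is invertible, because $\rho^2\psi(\rho)$ has degree at most three and vanishes at $1$. On the row $y_2=0$ we have $g_0=2^{-y_1}$ and $g_1=8^{-y_1}-\frac{32}{11}32^{-y_1}$. For $y_1\ge2$, the error $g_kG^{\rm int}-\lambda_kg_k$ on this row is a combination of the same exponentials as $g_k$. Hence there is a signed generator $G^{\rm cor}$, using only the three horizontal jumps on this row, that cancels both errors for $y_1\ge2$.

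Next we build a generator that can absorb the negative rates of $G^{\rm cor}$. The jumps $-1$ and $+1$ contribute $(-\frac12,-\frac78)$ and $(1,7)$ to $(\psi(\frac12),\psi(\frac18))$. The point $\lambda$ lies in the open cone spanned by these two vectors. We can therefore choose three positive rates, with $\gamma_2$ small, such that $\psi(\frac12)=\lambda_0$ and $\psi(\frac18)=\lambda_1$. This $\psi$ is convex and $\lambda_1>\lambda_0$, so $\kappa=\psi(\frac1{32})-\lambda_1$ is positive.

Let $G^{\rm lay}$ have these horizontal rates on both rows $y_2=0$ and $y_2=1$. In addition, for every $i\ge2$, it has a jump from $(i,0)$ to $(i-2,1)$ at rate $2\kappa/3$ and the reverse jump at rate $\kappa/3$. Both $g_0$ and the first term of $g_1$ are twice as large at $(i-2,1)$ as at $(i,0)$, so this exchange annihilates them. The sum of the other two terms of $g_1$ has the values $-\frac{32}{11}32^{-i}$ at $(i,0)$ and $\frac{32}{11}32^{-i}$ at $(i-2,1)$, so the exchange multiplies it by $-\kappa$. It follows that
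\[
 (g_kG^{\rm lay})(y)=\lambda_k\one{y_2\le1}\,g_k(y)\qquad\text{for }y\notin Y.
\]

Take $B$ so large that $G^{\rm cor}+BG^{\rm lay}$ is a generator for every $\lambda\in\Lambda$. Let $G_\lambda$ be the sum of $G^{\rm int}$, this generator, and its mirror image in the diagonal. Since $g_0$ and $g_1$ are symmetric, the lemma holds with $\beta(y)=1+B\one{y_1\le1}+B\one{y_2\le1}$.
\end{proof}

\section{Constraints in higher dimensions}\label{sec:main}

We first record the constraint on the individual terms, and then the constraint on the walk for $d=2$. After that we show that the latter fails for $d\ge5$. The last subsection deals with the coefficients.

\subsection{Constraints on the terms}

The first condition of~\cite{CBG} holds in every dimension, and the separation assumption made there is not needed.

\begin{lemma}\label{lem:moments}
Let $\mu$ be a finite signed measure on $U$.
\begin{enumerate}
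\item If $\int z^n\mu(dz)=0$ whenever all $n_i\ge N$, then $\mu=0$. In particular, mixing measures are unique.
\item If $\mu$ induces the invariant measure of a random walk, then $\mu$ is concentrated on $\{Q=0\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the first part, $(z_1\cdots z_d)^N\mu$ annihilates all polynomials. It is zero by the Weierstrass theorem, and the factor does not vanish on $U$. In the second part, the balance equations give $\int z^nQ(z)\mu(dz)=0$ whenever all $n_i\ge2L$. We apply the first part to the finite measure $(z_1\cdots z_d)^LQ\mu$.
\end{proof}

\subsection{Constraints on random walks in the quarter-plane}

The following theorem carries the third condition of~\cite{CBG} over to our class of walks. As in that paper, the proof uses coupled terms on a convex curve. It is included for comparison with Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:plane}
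Let $d=2$, and suppose that the interior steps do not lie in a closed half-plane bounded by a line through the origin. If the invariant measure is induced by $\mu$, then $\mu$ has finite support.
\end{theorem}

\begin{proof}
Put $z_i=e^{-\theta_i}$ and $\phi(\theta)=\sum_sp_se^{\theta\cdot s}$. The function $\phi$ is strictly convex and tends to infinity as $\|\theta\|\to\infty$. By Lemma~\ref{lem:moments}, the set $\mathcal Q=\{\phi=1\}$ contains a point with positive coordinates as well as the origin. Hence $\mathcal Q$ is a closed, analytic, strictly convex curve, and $\partial_i\phi(0)<0$ for some $i$, say $i=2$. Let $\sigma_i$ be the continuous involution of $\mathcal Q$ that exchanges points differing only in coordinate $i$. Let $\Theta\subset\mathcal Q\cap[0,\infty)^2$ be the closed support of $\mu$ in these coordinates.

For large $n_1$, the balance equation at $n=(n_1,0)$ is $\int z_1^{n_1}h\,d\mu=0$, where
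\[
 h(\theta)=\sum_{s:\,s_2\le0}P(n-s,n)e^{\theta\cdot s}-1
\]
does not depend on $n_1$. Suppose that $h$ vanishes on all of $\mathcal Q$. Comparing two points with the same $\theta_1$ shows that the terms with $s_2<0$ are absent. Varying $\theta_1$ then gives $P(n,n)=1$, contrary to irreducibility. So $h$ has finitely many zeros on $\mathcal Q$.

By Lemma~\ref{lem:moments} in one variable, the image of $h\mu$ under $\theta\mapsto\theta_1$ is zero. If $\theta\in\Theta$ and $\sigma_2\theta\notin\Theta$, this projection is injective on the part of $\Theta$ above a neighbourhood of $\theta_1$. Then $h\mu$ vanishes near $\theta$, which forces $h(\theta)=0$. The same argument applies to the other axis. Thus $\sigma_1$ and $\sigma_2$ map all but finitely many points of $\Theta$ into $\Theta$.

The compact set $\Theta'$ of accumulation points of $\Theta$ is therefore invariant under both involutions. Suppose that it is not empty, and let $\theta\in\Theta'$ minimize $\theta_1+\theta_2$. Then $\partial_1\phi(\theta)\le0$ and $\partial_2\phi(\theta)\le0$. Strict convexity gives $\theta\cdot\nabla\phi(\theta)>0$ on $\mathcal Q\setminus\{0\}$, so $\theta=0$. But $\phi(0,\theta_2)<1$ for small $\theta_2>0$. At such heights, $\sigma_1$ sends every point of $\Theta$ to a point with negative first coordinate. So $\Theta$ has only finitely many points near the origin, a contradiction.
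\end{proof}

\subsection{Random walks in five or more dimensions}

We now combine the two ingredients of Section~\ref{sec:blocks}. States of $\N^5$ are written as $(x,y)$, with $x\in\N^3$ and $y\in\N^2$.

\begin{lemma}\label{lem:embed}
Let $F$ be given by~\eqref{eq:F}. There are $\zeta\in(4\varepsilon,1)$ and $\delta>0$ such that
\begin{equation}\label{eq:m}
 m(x,y)=\zeta^{|x|}g_0(y)+\delta F(x)g_1(y)
\end{equation}
is the invariant measure of a random walk on $\N^5$. All jumps $\pm e_i$ within $\N^5$ have positive probability, and the interior steps are $\pm e_1,\dots,\pm e_5$ and $\pm(e_4-e_5)$.
\end{lemma}

\begin{proof}
Write $F_0(x)=\zeta^{|x|}$, $F_1=F$ and $m_k(x,y)=F_k(x)g_k(y)$. We construct a generator that annihilates both $m_0$ and $m_1$ outside a finite set.

\emph{Step 1: a generator on $\N^3\times Y$.} Since $g_1$ takes both signs on $Y$, there are functions $\ell_0,\ell_1$ on $Y$ with
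\begin{equation}\label{eq:dual}
 \ell_0>0,\qquad \sum_{y\in Y}g_k(y)\ell_{k'}(y)=\one{k=k'}.
\end{equation}
Let $A$ be the maximum of $|\ell_1(y)g_1(y')|/(\ell_0(y)g_0(y'))$ over $y,y'\in Y$. Let $W$ be the matrix from Lemma~\ref{lem:stable}, with range at most $L\geq1$ and absolute row sums at most $\vartheta<1$. Choose $N\ge1$ such that
\[
 A\vartheta^N(2R+1)^3<\tfrac12,\qquad\text{where }R=LN,
\]
and let $V$ be the transpose of $W^N$. Then $V$ has range at most $R$, its entries are bounded in absolute value by $\vartheta^N$, and $F_1V=F_1$ outside a finite set.

Require $\zeta^{3R}>\frac12$, and let $M$ be the Metropolis matrix given by
\[
 M(x,x')=(2R+1)^{-3}\min\big(1,\zeta^{|x'|-|x|}\big)\qquad\text{for }0<\|x'-x\|_\infty\le R,
\]
with the remaining mass on the diagonal. It is homogeneous and stochastic, and $F_0M=F_0$. Moreover, $M(x,x')>A|V(x,x')|$ whenever $\|x'-x\|_\infty\le R$. For $y,y'\in Y$ define
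\begin{multline*}
 \mathcal G_1\big((x,y),(x',y')\big)=\ell_0(y')\big[\ell_0(y)g_0(y')M(x,x')+\ell_1(y)g_1(y')V(x,x')\big]\\
 -\ell_0(y)\one{(x',y')=(x,y)},
\end{multline*}
and let all other entries be zero. The bracket is strictly positive for $\|x'-x\|_\infty\le R$ and zero otherwise. By~\eqref{eq:dual} the row sums vanish, so $\mathcal G_1$ is a generator. Again by~\eqref{eq:dual}, on $\N^3\times Y$ we have
\[
 m_0\mathcal G_1=(F_0M-F_0)\otimes\ell_0g_0=0,\qquad m_1\mathcal G_1=(F_1V-F_1)\otimes\ell_0g_1 .
\]
The second expression has finite support.

\emph{Step 2: balance outside $\N^3\times Y$.} Let $\eta=(\frac14,\frac14,1)$. Let $H$ be the generator on $\N^3$ with rate $\eta_h$ for $-e_h$ and rate $r\eta_h$ for $e_h$. A direct computation for $F_0$, and~\eqref{eq:eigen} for $F_1$, give
\begin{equation}\label{eq:H}
 (F_kH)(x)=-\lambda_k(x)F_k(x),
\end{equation}
where
\begin{align*}
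 \lambda_0(x)&=(\zeta-r)\sum_h\eta_h\big(\zeta^{-1}\one{x_h>0}-1\big),\\
 \lambda_1(x)&=\sum_h\eta_h\big(r+\one{x_h>0}\big)-3\varepsilon .
\end{align*}
The pair $\lambda(x)$ depends only on $x\wedge1$. At $\zeta=1$ we have $\lambda_0\le0$ and $\lambda_1-\lambda_0\ge\frac32-3\varepsilon>0$, so $\lambda(x)\in\mathcal C$. Since $\mathcal C$ is open, we can fix $\zeta\in(4\varepsilon,1)$ with $\zeta^{3R}>\frac12$ and $\lambda(x)\in\mathcal C$ for all $x$.

Apply Lemma~\ref{lem:three} to these finitely many pairs. Let $\mathcal G_2$ be the generator under which $y$ moves according to $G_{\lambda(x)}$ and $x$ moves according to $\beta(y)H$. By~\eqref{eq:H},
\[
 (m_k\mathcal G_2)(x,y)=F_k(x)\Delta_k(x,y),\qquad \Delta_k(x,\cdot)=g_kG_{\lambda(x)}-\lambda_k(x)\beta g_k .
\]
The function $\Delta_k(x,\cdot)$ vanishes outside $Y$. As $g_k$ is summable and $G_{\lambda(x)}$ has zero row sums,
\begin{equation}\label{eq:total}
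 \sum_{y\in Y}\Delta_k(x,y)=-\lambda_k(x)\chi_k,\qquad\text{where }\chi_k=\sum_{y\in\N^2}\beta(y)g_k(y).
\end{equation}

\emph{Step 3: balance on $\N^3\times Y$.} For $y,y'\in Y$ put
\begin{multline*}
 \mathcal G_3\big((x,y),(x',y')\big)=-\sum_{k=0}^1\ell_k(y)\Big[\Delta_k(x,y')\one{x'=x}\\
 +\chi_k\big(H(x,x')+\lambda_k(x)\one{x'=x}\big)\one{y'=0}\Big],
\end{multline*}
with all other entries zero. This matrix is homogeneous, and its row sums vanish by~\eqref{eq:total}. By~\eqref{eq:dual} and~\eqref{eq:H}, $m_k\mathcal G_3=-F_k\Delta_k$. Hence $m_k(\mathcal G_2+\mathcal G_3)=0$ for $k=0,1$.

Wherever $\mathcal G_3$ has a non-zero off-diagonal entry, the entry of $\mathcal G_1$ is strictly positive. Both matrices take finitely many values, so $\mathcal G_3+B\mathcal G_1$ is a generator for large $B$. Therefore $\mathcal G=\mathcal G_2+\mathcal G_3+B\mathcal G_1$ is a generator that annihilates $m_0$ and $m_1$ outside a finite set. Its rates are at least those of $\mathcal G_2$, with equality when $y\notin Y$.

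\emph{Step 4: the remaining states.} The ratio $m_1/m_0$ is bounded, so $m=m_0+\delta m_1$ is positive for small $\delta>0$. It is also summable. The function $f=m\mathcal G$ has finite support and total sum zero. Let $Z$ be the sum of its positive values. For every pair of states with $f(n)>0>f(n')$, add a jump from $n$ to $n'$ at rate $f(n)|f(n')|/(Zm(n))$. This changes finitely many entries and yields a generator that annihilates $m$. It contains all jumps $\pm e_i$, so it is irreducible, and it has the stated interior steps.
\end{proof}

The walk just constructed makes long jumps near the boundary. These can be shortened at the cost of additional coordinates.

\begin{lemma}\label{lem:split}
Consider a random walk on $\N^d$ with invariant measure $m$, whose last coordinate jumps by at most $2R$ for an integer $R\ge1$. There is a random walk on $\N^{d+1}$ with invariant measure
\[
 \tilde m(n,a,b)=2^{-b}\,m(n,a+b),\qquad n\in\N^{d-1},
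\]
whose last two coordinates jump by at most $R$ and whose other coordinates jump by no more than before. If all $\pm e_i$ are interior steps of the first walk, then the same holds for the second.
\end{lemma}

\begin{proof}
Call $\{(n,a,b):a+b=y\}$ the fibre of $(n,y)$, and label its points by $b$. Let $\xi$ be a random variable on $\N$ with $\mathbb P(\xi\ge k)=2^{-k}$. Let $\omega_y$ be the law of $\min(R+\xi,\,y-R)$ if $y\ge2R$, and the unit mass at $\lfloor y/2\rfloor$ otherwise. For $y\ge2R$ and every integer $b$,
\begin{equation}\label{eq:tail}
 \omega_y[b,\infty)=\min(1,2^{R-b})\,\one{y-b\ge R}.
\end{equation}

Take a transition from $(n,y)$ to $(n',y')$. We associate with it a unit flow from the distribution $\omega_y$ on the first fibre to the distribution $\omega_{y'}$ on the second.

Draw a target $(a',b')$ from $\omega_{y'}$. Then draw $(s,s')$ uniformly from the integer pairs with
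\[
 s+s'=y'-y,\qquad |s|,|s'|\le R,\qquad s\le a',\qquad s'\le b'.
\]
Such pairs exist. If $y'\ge2R$, then $a',b'\ge R$ and the last two conditions are automatic. If $y'<2R$, the pair $(\lceil(y'-y)/2\rceil,\lfloor(y'-y)/2\rfloor)$ qualifies. Send the probability of each outcome along the edge from $(n,a'-s,b'-s')$ to $(n',a',b')$.

Let $\omega'$ be the law of the starting label $b'-s'$. Within the first fibre, send the amount $\omega'[b,\infty)-\omega_y[b,\infty)$ from $b-1$ to $b$ for $1\le b\le y$, where a negative amount is sent in the opposite direction. This moves $\omega_y$ to $\omega'$ and completes the unit flow.

Multiply this flow by $m(n,y)P((n,y),(n',y'))$ and sum over all transitions. The net inflow at a point of the fibre of $(n,y)$ is $\omega_y(b)\,(mP-m)(n,y)=0$. Dividing each edge flow by the value of $\tilde m$ at its starting point therefore gives rates that leave $\tilde m$ invariant.

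We check that these rates are homogeneous. All edges of a unit flow start in its first fibre, so the factor $m(n,y)$ cancels. A rate out of $(n,a,b)$ is thus a sum of entries of $P$, each multiplied by $2^b$ times an edge value of a unit flow. For $a+b\ge4R$ we have $y,y'\geq 2R$. The edge values are then fixed linear combinations of tails~\eqref{eq:tail}, or positive parts of such combinations, with arguments at bounded distance from $(y,b)$. After multiplication by $2^b$ they depend only on $(a,b)\wedge L'$, for a suitable $L'$. Only finitely many pairs have $a+b<4R$, so homogeneity follows.

Finally, add the jump $(a,b)\to(a-1,b+1)$ at rate $1$ and its reverse at rate $2$. These jumps preserve $\tilde m$ and connect each fibre, so the generator is irreducible. The measure $\tilde m$ is positive and summable. The assertions about the jumps follow from the choice of the pairs $(s,s')$.
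\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\nu$ be a self-similar measure with $K$ maps, as in Definition~\ref{def:ss}.
\begin{enumerate}
\item For every $d\ge5$ there is a random walk on $\N^d$, with interior steps $\pm e_1,\dots,\pm e_d$ and $\pm(e_4-e_5)$, whose invariant measure is induced by the sum of one atom and $24(K+1)$ copies of $\nu$. Any two of their arcs have at most one point in common.
\item For all sufficiently large $d$, depending on $\nu$, there is a nearest-neighbour random walk on $\N^d$ with an invariant measure of this kind and with all $\pm e_i$ among its interior steps.
\end{enumerate}
In both cases, if $\nu$ is atomic with infinitely many atoms, then the invariant measure is an infinite sum of the form~\eqref{eq:sum}.
\end{theorem}

\begin{proof}
For $d=5$ take the walk of Lemma~\ref{lem:embed}. The first term of~\eqref{eq:m} is induced by an atom at $(\zeta,\zeta,\zeta,\frac12,\frac12)$. Substitute~\eqref{eq:cheb}, \eqref{eq:F} and~\eqref{eq:g1} into the second term. This gives one copy of $\nu$ on each arc
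\[
 u\mapsto\big(z_\pm(u),\,z_\pm(v_k(u)),\,z_\pm(t_k(u)),\,\rho,\,\sigma\big),\qquad \varepsilon\le u\le2\varepsilon .
\]
Here $0\le k\le K$, the three signs are chosen independently, and $(\rho,\sigma)$ is one of the three parameter pairs of $g_1$. Each map is an analytic embedding into $U$, since $z_\pm$ has non-zero derivative. Arcs with different signs or different $(\rho,\sigma)$ are disjoint. Arcs that differ only in $k$ can meet only where two distinct affine maps $v_k$ agree, which happens at most once.

For the second part, apply Lemma~\ref{lem:split} to a coordinate whose jump bound $R'$ exceeds one. It is replaced by two coordinates with bound $\lceil R'/2\rceil$. After finitely many applications all bounds are one. Each application transforms the mixing measure by an injective linear map $z\mapsto(z,z_i/2)$, which preserves its structure.

In either part we may increase the dimension by adjoining independent birth and death processes with upward rate $1$ and downward rate $2$. This appends coordinates equal to $\frac12$ to every term.

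Finally, the arcs have only finitely many points of intersection, so at most finitely many atoms can cancel.
\end{proof}

\subsection{Constraints on the coefficients}

The measures of Theorem~\ref{thm:main} have weights of both signs. We show that this cannot be avoided, under a connectivity condition that ignores the direction of the transitions.

\begin{definition}[Locally connected walk]
A random walk is locally connected if there are integers $k,k'\ge1$ such that, for all $n$ and $i$, the states $n$ and $n+ke_i$ are joined by at most $k'$ transitions of positive probability, each traversed in either direction.
\end{definition}

The condition allows steps in a half-space, and it holds for the walks of~\cite{CBG}. Indeed, their interior steps generate a subgroup of finite index in $\Z^2$, the steps that lead away from an axis are also available on that axis, and irreducibility takes care of the finitely many remaining states.

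We work with the chains induced on the faces of the orthant, as in~\cite{FMM}, and collect them on the countable compact space $\bar S=(\N\cup\{\infty\})^d$. By homogeneity, $p(n,s)=P(n,n+s)$ extends continuously to $\bar S$. We use the convention $\infty+s_i=\infty$.

\begin{lemma}\label{lem:faces}
Suppose that the invariant measure is induced by $\mu\ge0$. For $\mu$-almost every $z$ there is a function $f:\bar S\setminus S\to(0,\infty)$ such that
\begin{equation}\label{eq:face}
 f(a)=\sum_{s:\,a-s\in\bar S}f(a-s)\,p(a-s,s)\,z^{-s}\qquad\text{for all }a\in\bar S\setminus S .
\end{equation}
\end{lemma}

\begin{proof}
Fix a non-empty set $J$ of coordinates, with complement $I$. We define $f$ on the states $a$ whose infinite coordinates are exactly those in $J$. Disintegrate $\mu$ as $\mu_J(dz_J)\,\mu(dz_I\mid z_J)$, and put
\[
 h_{z_J}(a)=\int z_I^{a_I}\,\mu(dz_I\mid z_J)\in(0,1].
\]
The balance equation at a state $n$ with $n_I=a_I$ and $n_j\ge2L$ for $j\in J$ reads
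\[
 \int z_J^{n_J}\Big[h_{z_J}(a)-\sum_sh_{z_J}(a-s)\,p(a-s,s)\,z_J^{-s_J}\Big]\mu_J(dz_J)=0 .
\]
The bracket becomes bounded after multiplication by $\prod_{j\in J}z_j^L$. By Lemma~\ref{lem:moments} it vanishes for almost every $z_J$, simultaneously for the countably many $a$. For such $z$, the function $f(a)=z_I^{-a_I}h_{z_J}(a)$ satisfies~\eqref{eq:face}.
\end{proof}

The next lemma shows that a positive solution of~\eqref{eq:face} bounds the decay of the whole invariant measure. Its proof follows the weak convergence method of large deviations. We use three standard properties of the relative entropy $D(\cdot\|\cdot)$: the chain rule, joint convexity, and joint lower semicontinuity under weak convergence~\cite{DE}.

\begin{lemma}\label{lem:decay}
Let the walk be locally connected, with invariant measure $m$. Let $z\in U$ and $\theta_i=-\log z_i$. If~\eqref{eq:face} has a positive solution, then
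\[
 \sum_nm(n)e^{t\theta\cdot n}<\infty\qquad\text{for all }0<t<1 .
\]
\end{lemma}

\begin{proof}
Let $X$ denote the walk. Put $B_N=\{0,\dots,N\}^d$ and
\[
 Z_N(n)=\E_n\big[e^{t\theta\cdot(X_N-X_0)};\ X_1,\dots,X_N\notin B_N\big].
\]
It suffices to find an $N$ with $\sup_nZ_N(n)\le\frac12$. Indeed, decomposition at the last visit to $B_N$ gives
\[
 \sum_{n\notin B_N}m(n)e^{t\theta\cdot n}=\sum_{n\in B_N}m(n)\sum_{j\ge1}\E_n\big[e^{t\theta\cdot X_j};\ X_1,\dots,X_j\notin B_N\big],
\]
and by the Markov property the $j$th expectation is then $O(2^{-j/N})$.

Suppose instead that for every $N$ there is a state $n_N$ with $Z_N(n_N)>\frac12$. Reweight the law of $(X_0,\dots,X_N)$, started at $n_N$, by the integrand of $Z_N(n_N)$, and normalize. Let $\pi_N$ be the average over $0\le j<N$ of the laws of $(X_j,X_{j+1}-X_j)$ under the new measure. For a law $\pi$ of pairs $(a,s)$, write $\bar\pi$ for the law of $a$ and $v(\pi)$ for the mean of $\theta\cdot s$.

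The relative entropy of the new path law with respect to the old one equals $Nt\,v(\pi_N)-\log Z_N(n_N)$. The chain rule and convexity give
\[
 D(\pi_N\|\bar\pi_N\otimes p)\le t\,v(\pi_N)+\frac{\log2}{N}.
\]
Let $\pi$ be a weak limit point of $\pi_N$ on $\bar S\times\{-L,\dots,L\}^d$. Then
\begin{equation}\label{eq:upper}
 D(\pi\|\bar\pi\otimes p)\le t\,v(\pi).
\end{equation}
Under $\pi$, the states $a$ and $a+s$ have the same law, because the time averages telescope. Also $\bar\pi(S)=0$, because $\bar\pi_N(B_N)\le1/N$ and the points of $S$ are isolated in $\bar S$.

By~\eqref{eq:face}, the formula
\[
 \hat\pi(a,s)=\bar\pi(a+s)\,\frac{f(a)\,p(a,s)\,e^{\theta\cdot s}}{f(a+s)}
\]
defines a probability measure. With $g=\log(f/\bar\pi)$ we have, $\pi$-almost surely,
\begin{equation}\label{eq:logs}
 \log\frac{\pi(a,s)}{\hat\pi(a,s)}=\log\frac{\pi(a,s)}{\bar\pi(a)p(a,s)}-\theta\cdot s+g(a+s)-g(a).
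\end{equation}
The left side has an integrable negative part, and the first two terms on the right are integrable. So $g(a+s)-g(a)$ has an integrable negative part. If $g$ is truncated at $\pm c$, this difference has mean zero, and its positive and negative parts increase with $c$. By monotone convergence, $g(a+s)-g(a)$ is integrable with mean zero. Integrating~\eqref{eq:logs} and using~\eqref{eq:upper}, we obtain
\[
 0\le D(\pi\|\hat\pi)=D(\pi\|\bar\pi\otimes p)-v(\pi)\le(t-1)\,v(\pi).
\]
Since $v(\pi)\ge0$ by~\eqref{eq:upper}, it follows that $v(\pi)=0$ and $\bar\pi\otimes p=\pi=\hat\pi$.

Thus $h=\bar\pi/f$ satisfies $h(a)=e^{\theta\cdot s}h(a+s)$ whenever $a\notin S$ and $p(a,s)>0$. Choose $a$ with $h(a)>0$, and a coordinate $i$ with $a_i=\infty$. Let $n\in S$ agree with $a$ in the finite coordinates of $a$ and be very large in the others. The undirected path of bounded length from $n$ to $n+ke_i$ then defines a closed undirected path at $a$. Following it gives $h(a)=e^{k\theta_i}h(a)$, which contradicts $\theta_i>0$.
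\end{proof}

\begin{theorem}\label{thm:positive}
Let $d\geq1$. If the invariant measure of a locally connected random walk on $\N^d$ is induced by a non-negative measure $\mu$, then $\mu$ is a single atom. In particular, if the invariant measure of such a walk is a finite or infinite sum of at least two distinct geometric terms with non-zero coefficients, then one of the coefficients is negative.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:faces} and~\ref{lem:decay} and Tonelli's theorem, for $\mu$-almost every $z$ and all $t\in(0,1)$,
\[
 \int\prod_{i=1}^d\sum_{j\ge0}\big(z_i'/z_i^{t}\big)^j\,\mu(dz')<\infty .
\]
Hence $z_i'<z_i^t$ for all $i$ and almost every $z'$. Letting $t$ increase to $1$ along a sequence shows that $z'\le z$ coordinatewise for $\mu\otimes\mu$-almost every pair. By symmetry $z'=z$ for almost every pair, so $\mu$ is concentrated at one point.
\end{proof}

\section{Examples: a staircase and Cantor sets}\label{sec:example}

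The simplest infinite sum uses one map. Take $\varepsilon=\frac1{100}$, $q=\frac34$, $\varphi_1(u)=(u+\varepsilon)/2$, $u_0=2\varepsilon$, $w_0=1$ and $w_1=\frac12$. Then~\eqref{eq:eps} holds, and $\nu$ has mass $2^{-h}$ at $u_h=\varepsilon(1+2^{-h})$ for $h\ge0$. The invariant measure on $\N^5$ is given by~\eqref{eq:m}, with
\begin{multline*}
 F(i,j,l)=\sum_{h\ge0}2^{-h}C_i(u_h)\Big[C_j\big(\tfrac43u_h\big)\,C_l\big(3\varepsilon-\tfrac7{12}u_h\big)\\
 -\tfrac12\,C_j\big(\tfrac43u_{h+1}\big)\,C_l\big(3\varepsilon-\tfrac14u_h-\tfrac13u_{h+1}\big)\Big].
\end{multline*}
The arguments of $C_i$ and $C_j$ trace a staircase between two lines, with alternating signs, as they do for the $2\times2$ switch. The staircase converges to the point where the lines cross. The geometric terms therefore accumulate at $24$ points of the open cube, and they stay away from the origin.

Suppose that two terms are called coupled when they differ in exactly one coordinate, which is the notion of~\cite{CBG} for $d=2$. Any two of the arguments of $C_i$, $C_j$ and $C_l$ determine the third. So coupled terms come from the same product of polynomials, and $\Gamma$ splits into infinitely many coupled sets with at most $24$ elements each. With this reading, the second condition of~\cite{CBG} fails as well.

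Next, fix $s\in(0,1]$ and put $c=2^{-1/s}$. The maps $\varphi_1(u)=cu$ and $\varphi_2(u)=cu+1-c$ have an attractor of Hausdorff dimension $s$~\cite{Hut}. Take $u_0=0$, $w_0=1$ and $w_1=w_2=\frac14$. Then $\nu$ is atomic, and its atoms are dense in the attractor. Theorem~\ref{thm:main} gives an invariant measure of the form~\eqref{eq:sum} for which the accumulation points of $\Gamma$ form a set of dimension $s$.

Finally, take $c=\frac13$, $w_0=0$ and $w_1=w_2=\frac12$, so that $\nu$ can be the Cantor measure. The invariant measure is then a product form plus a singular continuous mixture of product forms. By Lemma~\ref{lem:moments}, it is not induced by any atomic measure on $U$.

\section{Conclusion}\label{sec:conclusion}

We have examined the necessary conditions of~\cite{CBG} for walks in the orthant with bounded jumps and boundary layers of finite width. The condition on the individual terms holds in every dimension (Lemma~\ref{lem:moments}). For locally connected walks, so does the condition on the coefficients, even for continuous mixtures (Theorem~\ref{thm:positive}). The restriction of the interior steps to a half-space holds for $d=2$ (Theorem~\ref{thm:plane}) and fails for every $d\ge5$, where the mixing measure can reproduce any self-similar measure on the line (Theorem~\ref{thm:main}). In sufficiently high dimension it fails for nearest-neighbour walks too.

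Two cases are not decided here. One is that of dimensions three and four. The other is that of boundary layers of width one in dimension three or more, where the transition probabilities depend only on which coordinates are zero.

\end{document}
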